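# How Much Must One Know About the Horizon? Exact Regret of Bandits in a Growing Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with finitely many arms in which the mean rewards grow like $t^\gamma$ and the Gaussian noise like $t^\alpha$. The exponents are known, nonnegative, not both zero, and satisfy $\alpha<\gamma+\frac12$. For every instance with a unique best arm, we find the best regret attainable by uniformly good policies, including its leading constant. It is polylogarithmic when the horizon $T$ is known and polynomial when it is not. One bit of information about $T$ removes the polynomial loss and leads to a rate described by the functional square root of the logarithm. No fixed number of bits restores polylogarithmic regret. Finally, for $K$ arms with means in $[0,1]$ and $\gamma>\alpha+\frac12$, the best worst-case guarantee of an any-time policy is asymptotically $\frac{K-1}{\gamma}T^\gamma/(\log T\cdot\log\log T\cdots)$, against $T^{\alpha+1/2+o(1)}$ for a known horizon. This corrects the conclusion of Zhu & Zheng (2020) that the horizon does not affect the optimal regret order in this problem.

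## 1. Introduction

In a stationary multi-armed bandit (MAB), knowing the horizon $T$ does little for expected regret. Policies that ignore $T$ attain the optimal logarithmic regret of each instance, as well as the minimax order. Many markets, however, grow while the seller is learning, so that an experiment becomes more expensive the longer it is postponed.

Zhu & Zheng (2020) modeled such markets by scaling the mean by $t^\gamma$ and the noise by $t^\alpha$. For pricing over an interval, they discovered that knowing $T$ lowers the regret exponent when $\alpha>\gamma/2$. For the MAB they reported no such effect: their Theorem 6 asserts an any-time regret of $O(\sqrt K\,T^{\alpha+1/2}\log T)$, which matches their fixed-time lower bound up to the logarithm.

A short argument shows that this cannot hold in general. Take two arms, Gaussian noise, $\gamma=1$ and $\alpha=0$. Pulling the worse arm in period $t$ costs order $t$, so regret $O(\sqrt T\log T)$ makes the expected total number of such pulls finite. With positive probability, that arm is therefore abandoned by some fixed date. The same event has positive probability when the arm is in fact the better one, and the regret is then of order $T^2$.

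This paper determines what knowledge of the horizon is worth in these bandits. In period $t$, an experiment that carries at least one unit of information costs order $t^\beta$, where $\beta=\max\{\gamma,2\alpha-\gamma\}$. A policy that knows $T$ buys all the information it needs at the start. An any-time policy must keep buying at rising prices.

### 1.1. Related Work

Exact instance-dependent regret in stationary bandits goes back to Lai & Robbins (1985) and Graves & Lai (1997). We use their change of measure and their feasible region for exploration. Our fixed-time policy follows the warm-up, verification and recovery design of Lattimore & Szepesvári (2017). One of our any-time policies tracks an estimated allocation, as in Combes et al. (2017). Growth leaves the feasible region unchanged, but changes both the rate and the objective.

For stationary any-time guarantees, see Degenne & Perchet (2016) and Besson & Kaufmann (2018). The horizon is known to affect the tails of the regret (Salomon & Audibert, 2011; Simchi-Levi et al., 2023), whereas our separations concern its expectation. Known time-varying reward weights appear in Wu et al. (2018) and Tracà et al. (2021). Li (2026) studies unknown horizons when an arm improves with its own pulls rather than with calendar time.

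Three devices come from the theory of algorithms. Sums of iterated logarithms govern unbounded search (Bentley & Yao, 1976). Randomly shifted schedules are used by Kao et al. (1996). Interleaved schedules selected by advice are used by Angelopoulos et al. (2020).

### 1.2. Our Contribution

We obtain three results under the assumptions of Section 2.

**Exact Regret:** For finite-armed linear bandits, including the MAB, we prove matching bounds with constants for both fixed-time and any-time policies (Theorems 1–3). The horizon separates polylogarithmic from polynomial regret for every admissible $(\alpha,\gamma)\neq(0,0)$.

**Value of Partial Knowledge:** Suppose that the policy receives one of $m$ possible messages about $T$. The best regret is then the logarithm iterated $1-1/m+o(1)$ times (Theorem 4).

**Corrected Minimax Theory:** In the MAB, the horizon changes the minimax exponent exactly when $\gamma>\alpha+\frac12$. We find the any-time rate and its constant in that regime (Theorem 5).

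### 1.3. Structures and Notation

Section 2 defines the problem. Section 3 states the instance-dependent results, and Section 4 the minimax results. Section 5 concludes. All proofs are in the supplementary material that follows the references.

Logarithms are natural. Positive constants $c,C$ may change from line to line. They depend on the model, including $K$, and also on the instance unless a bound is stated to be uniform.

## 2. Bandit Problem

**Model Description** There are $K\ge2$ arms. Pulling arm $i_t$ in period $t$ yields

$$r_t=t^\gamma\mu_{i_t}+t^\alpha\sigma_{i_t}z_t,$$

where the $z_t$ are independent standard normal variables. Our upper bounds need them only to be independent and 1-sub-Gaussian. The scales $\sigma_i>0$ and the exponents $\alpha,\gamma\ge0$ are known. Throughout, $\alpha<\gamma+\frac12$ and $(\alpha,\gamma)\ne(0,0)$.

The unknown vector $\mu$ lies in a known subspace $\mathcal L\subseteq\mathbb R^K$ of dimension at least two. The MAB is the case $\mathcal L=\mathbb R^K$, $\sigma_i=\sigma$. Linear-demand pricing on a finite menu, with unrestricted coefficients, is the case $\mu_i=p_i(\theta_1-\theta_2p_i)$, $\sigma_i=\sigma p_i$.

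The *information* of period $t$ is $n_t=t^{2\gamma-2\alpha}$. Put

$$\nu=2\gamma-2\alpha+1>0,\qquad N_t=\sum_{s\le t}n_s\sim \frac{t^\nu}{\nu},\qquad \beta=\max\{\gamma,2\alpha-\gamma\}.$$

Then $0<\beta<\gamma+1$ and $\min\{1,n_t\}=t^{\gamma-\beta}$. We also write

$$I_i(t)=\sum_{s\le t:\,i_s=i}n_s,\qquad \hat\mu_i(t)=\frac1{I_i(t)}\sum_{s\le t:\,i_s=i}n_ss^{-\gamma}r_s,\qquad \|v\|_\eta^2=\sum_i\frac{\eta_iv_i^2}{2\sigma_i^2}.$$

Terms with $\eta_i=0$ are omitted from the last sum.

**Policies** All policies may randomize. A *fixed-time* policy may use a different nonanticipating rule for each $T$. An *any-time* policy uses one rule for all $T$. An *$m$-message* policy consists of $m$ any-time policies and a map $T\mapsto j(T)$, independent of $\mu$, that selects one of them before play begins.

**Regret** Let $\Delta_i=\max_j\mu_j-\mu_i$ and

$$R_\mu(T)=\sum_{t\le T}t^\gamma\,\mathbb E_\mu[\Delta_{i_t}].$$

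As in the stationary theory, we must exclude policies tailored to one instance. A policy is *consistent* if $R_\mu(T)=o(T^{\gamma+1})$ for every $\mu\in\mathcal L$. It is *$b$-good* if $R_\mu(T)\le T^{b+o(1)}$ for every $\mu\in\mathcal L$. When $\mu$ has a unique best arm, we denote that arm by $*$.

## 3. Main Results

We begin with two tools. The first is a standard consequence of the method of mixtures; compare Kaufmann & Koolen (2021).

**Lemma 1.** *Under any policy, for $t\ge2$ and $x\ge1$, uniformly in $\mu$,*

$$\mathbb P_\mu\big(\exists s\le t:\ \|\hat\mu(s)-\mu\|^2_{I(s)}>x\big)\le(Cx\log t)^Ke^{-x}.$$

*The bound also holds conditionally on the past if the statistics are restarted at a fixed time.*

The second describes the time scale on which any-time policies operate. Set $\Lambda(x)=1$ for $1\le x\le e$ and $\Lambda(x)=\log x\cdot\Lambda(\log x)$ for $x>e$. Thus

$$\Lambda(x)=\log x\cdot\log\log x\cdot\log\log\log x\cdots,$$

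where only factors exceeding one are kept. Let $H(x)=\int_1^x\frac{ds}{s\Lambda(s)}$.

**Lemma 2.**

1. *For $x\ge e$, $\log x\le\Lambda(x)\le\log^2x$.*
2. *For $\gamma>0$, $\int_1^T x^{\gamma-1}\Lambda(x)^{-1}dx\sim T^\gamma/(\gamma\Lambda(T))$.*
3. *For $x\ge1$, $H(e^x)=H(x)+1$.*
4. *For fixed $p>0$, $H(x^p)-H(x)=O(1/\log\log x)$ as $x\to\infty$.*

### 3.1. Lower Bound

Let $\mu$ have a unique best arm, and put $\mathcal L_*=\{v\in\mathcal L:v_*=0\}\neq\{0\}$. The feasible region for exploration is

$$\mathcal E(\mu)=\big\{\eta\in[0,\infty)^K:\ \eta_*=0,\ \ \|v\|_\eta\ge v_j/\Delta_j\ \text{ for all }v\in\mathcal L_*,\ j\ne *\big\}.$$

This set is closed, convex and nonempty, and it excludes $0$. Call a set $S$ of arms *determining* if no nonzero vector of $\mathcal L$ vanishes on $S$. The any-time constants are

$$B(\mu)=\min_{S\text{ determining}}\ \sum_{i\in S}\Delta_i,\qquad G(\mu)=\min_{\eta\in\mathcal E(\mu)}g_\mu(\eta),\quad g_\mu(\eta)=\sum_i\Delta_i\eta_i.$$

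The fixed-time constant is $F(\mu)=\min_{\eta\in\mathcal E(\mu)}f_\mu(\eta)$, where

$$f_\mu(\eta)=\begin{cases}\displaystyle\sum_i\Delta_i\eta_i^q, & q=\dfrac{\gamma}{2\gamma-2\alpha}\in[\tfrac12,1),\quad\text{if }\alpha<\gamma/2,\\[3mm] \displaystyle\frac{\nu^q}{\gamma+1}\int_0^\infty\Big(\sum_{i:\Delta_i>x}\eta_i\Big)^qdx, & q=\dfrac{\gamma+1}{\nu}\ge1,\quad\text{if }\alpha\ge\gamma/2.\end{cases}$$

All three constants are positive. Define

$$R^{\rm fix}_\mu(T)=F(\mu)\big((\gamma+1)\log T\big)^q,\qquad R^{\rm any}_\mu(T)=\begin{cases}\dfrac{B(\mu)}{\gamma}\,\dfrac{T^\gamma}{\Lambda(T)},&\alpha<\gamma,\\[3mm] \dfrac{\nu\,G(\mu)}{2\alpha-\gamma}\,T^{2\alpha-\gamma},&\alpha\ge\gamma.\end{cases}$$

**Theorem 1.** *Let $\mu\in\mathcal L$ have a unique best arm.*

- ***(Fixed-time)*** *Every $0$-good policy satisfies $\liminf_T R_\mu(T)/R^{\rm fix}_\mu(T)\ge1$.*
- ***(Any-time)*** *Every consistent any-time policy has $R_\mu(T)\ge T^\beta/\log^2T$ for infinitely many $T$. Every $\beta$-good any-time policy satisfies $\limsup_T R_\mu(T)/R^{\rm any}_\mu(T)\ge1$.*

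In the MAB, $B=\sum_i\Delta_i$, and both minima over $\mathcal E(\mu)$ are attained at $\eta_i=2\sigma^2/\Delta_i^2$ for $i\ne *$. For example, $\gamma=1$ and $\alpha=0$ give

$$R^{\rm fix}_\mu(T)=2(K-1)\sigma\sqrt{\log T},\qquad R^{\rm any}_\mu(T)=\frac{T\sum_i\Delta_i}{\log T\cdot\log\log T\cdots}.$$

The familiar bound on expected Kullback–Leibler divergence is too weak here. When $\alpha<\gamma$, one late pull made with tiny probability satisfies it. We instead need the information to be collected with probability tending to one.

**Lemma 3.** *Let a policy be $b$-good with $b<\gamma+1$, and let $\mu$ have a unique best arm. Put $L=(\gamma+1-b)\log T$ and $\tau=(\log T)^{1/(2\nu)}$. Fix $f\in\{f_\mu,g_\mu\}$ and $c<\min_{\mathcal E(\mu)}f$. With $\mathbb P_\mu$-probability tending to one:*

1. *$f(I(T)/L)>c$;*
2. *arm $*$ and the arms pulled in $(\tau,T]$ form a determining set.*

### 3.2. Upper Bound: Any-time Policy

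When $\alpha<\gamma$, a single pull is informative enough to last exponentially long. The policy therefore checks its beliefs in very rare *audits*. A random shift of the audit dates spreads their expected cost over the horizons.

---
**Algorithm 1** Any-time Policy for $\alpha<\gamma$

1. Let $\tilde H=H+\sqrt H$ and draw $\xi$ uniformly from $[0,1]$. Set $s_k=\tilde H^{-1}(k_0+k+\xi)$ for $k\ge0$. The constant $k_0$ ensures $s_0>K$ and $s_{k+1}>s_k+K$.
2. Pull each arm once to form an initial estimate.
3. Starting in period $\lceil s_k\rceil$, run audit $k$. Choose a determining set with the smallest sum of estimated gaps, and pull each of its arms once. Replace the estimate by the least squares fit in $\mathcal L$ to this audit's observations $t^{-\gamma}r_t$.
4. In all other periods, pull a best arm of the current estimate.
---

When $\alpha\ge\gamma$, exploration must continue at a steady logarithmic pace. We need three definitions.

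First, the *$U$-interval* of arm $i$ is $\hat\mu_i\pm\sigma_i\sqrt{2(\gamma+3)\log U/I_i}$, or the whole line if $I_i=0$. A *UCB pull* in period $t$ selects the arm whose $t$-interval has the largest upper end (Auer et al., 2002).

Second, an arm is *certified at level $L$* if it is a best arm of every $\mu'\in\mathcal L$ with $\|\hat\mu-\mu'\|_I^2\le L+\sqrt L$.

Third, the programs of Section 3.1 make sense for any $\tilde\mu\in\mathbb R^K$ with a unique best arm. Let $\eta^f(\tilde\mu)$ and $\eta^g(\tilde\mu)$ be measurable choices of their minimizers, set to $0$ when the best arm is not unique.

**Lemma 4 (Stability).** *Let $\mu$ have a unique best arm, and let $\delta=\|\tilde\mu-\mu\|_\infty$ be sufficiently small. Then $\eta=\eta^f(\tilde\mu)$ is bounded by $C$ and lies within $C\delta$ of $\mathcal E(\mu)$. Moreover, $f_\mu(\eta)$ and $f_{\tilde\mu}(\eta)$ are at most $F(\mu)+C\delta$. The same holds with $g,G$ in place of $f,F$.*

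**Lemma 5 (Certification).** *Fix $M>0$ and $\mu\in\mathcal L$ with a unique best arm, and let $L$ be sufficiently large. Suppose that $\zeta\in\mathcal E(\mu)$, $\|\zeta\|_\infty\le M$, and*

$$I_i\ge L\zeta_i+\frac{L}{2\log L}\ \ (i\ne *),\qquad I_*\ge L^2,\qquad\|\hat\mu-\mu\|_I^2\le\sqrt L.$$

*Then arm $*$ is certified at level $L$, and hence at every lower level.*

---
**Algorithm 2** Any-time Policy for $\alpha\ge\gamma$

Let $L_t=\nu\log t$ and $\varepsilon_t=1/\log L_t$. Cycle through the arms until a constant time $t_0\ge K$, beyond which $L_t\ge3$ and the probabilities below sum to at most one. In each period $t>t_0$:

1. For every $i$, set $\eta_{i,t}=\min\{\eta^g_i(\hat\mu(t-1)),1/\varepsilon_t\}+\varepsilon_t$.
2. With probability $\nu\eta_{i,t}t^{-\nu}$ for each $i$, make a *scheduled pull* of arm $i$.
3. Otherwise pull an arm certified at level $L_t$. If there is none, make a UCB pull.
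---

**Theorem 2.** *Use Algorithm 1 if $\alpha<\gamma$ and Algorithm 2 otherwise. The resulting any-time policy is $\beta$-good. For every $\mu\in\mathcal L$ with a unique best arm, $R_\mu(T)\le(1+o(1))R^{\rm any}_\mu(T)$.*

### 3.3. Upper Bound: Fixed-time Policy

The price of a unit of information is $t^\gamma/n_t=t^{2\alpha-\gamma}$. When this price falls, each arm should be tested by one well-timed pull. When it rises, the tests should start at once, with the worst arms first. These two plans give the two forms of $f_\mu$.

As a safeguard we use successive elimination (Even-Dar et al., 2006). The routine $\mathrm{SE}(s,U)$ starts with fresh statistics in period $\lceil s\rceil$ and cycles through the active arms. After each pull, it discards any arm whose $U$-interval lies strictly below that of another active arm.

**Lemma 6.** *For $1\le s\le T\le U$ and $U\ge2$, the expected regret of $\mathrm{SE}(s,U)$ over $[s,T]$, given the past, is at most*

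$$Cs^{\gamma+1}+C(\log U)^{(\gamma+1)/\nu}.$$

*Uniformly over $\|\mu\|_\infty\le1$, it is also at most $Cs^{\gamma+1}+CT^{\alpha+1/2}\sqrt{\log U}$.*

---
**Algorithm 3** Fixed-time Policy (for large $T$)

Let $L=(\gamma+1)\log T$, $\varepsilon=1/\log L$ and $t_1=\lceil L^{1/(4\gamma+4)}\rceil$. Let $t_2$ be the first period with $n_t\ge L^3$ if $\alpha<\gamma/2$, and with $N_t\ge L^3$ otherwise.

1. Cycle through the arms for $t_1$ periods. Let $\tilde\mu=\hat\mu(t_1)$, let $k$ be a best arm of $\tilde\mu$, and set $\eta_i^+=\eta^f_i(\tilde\mu)+\varepsilon$.
2. During $(t_1,t_2]$, carry out as much of the following plan as fits, and pull $k$ in all remaining periods.
   - If $\alpha<\gamma/2$, pull each $i\ne k$ once, in the first free period with $n_t\ge L\eta_i^+$.
   - If $\alpha\ge\gamma/2$, take the arms $i\ne k$ in decreasing order of their gaps under $\tilde\mu$. Pull each until $I_i\ge L\eta_i^+$.
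3. If $k$ is now certified at level $L$, pull it until $T$. Otherwise run $\mathrm{SE}(t_2+1,T)$.
---

**Theorem 3.** *Algorithm 3 is $0$-good. For every $\mu\in\mathcal L$ with a unique best arm, $R_\mu(T)\sim R^{\rm fix}_\mu(T)$.*

### 3.4. Extension with Partial Knowledge of the Horizon

For $0\le\rho\le1$ and large $x$, define the fractional iterate

$$\log^{[\rho]}x=H^{-1}(H(x)-\rho).$$

By Lemma 2, $\log^{[1]}=\log$ and $\log^{[1/2]}\circ\log^{[1/2]}=\log$. The same lemma shows that, for $0<\rho<1$, the function $\log^{[\rho]}T$ is $T^{o(1)}$ but eventually exceeds every power of $\log T$.

**Theorem 4.** *Fix $m\ge2$ and put $\rho_m=1-1/m$.*

- *There is an $m$-message policy with $R_\mu(T)=O\big((\log^{[\rho_m]}T)^C\big)$ for every $\mu\in\mathcal L$. In particular, $R_\mu(T)=o(\log^{[\rho]}T)$ for every $\rho\in[0,\rho_m)$. Its worst-case regret over $\|\mu\|_\infty\le1$ is at most $T^{\alpha+1/2+o(1)}$.*
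- *Consider any $m$-message policy that is $b$-good for some $b<\gamma+1$. For every $\mu\in\mathcal L$ with a unique best arm and every $\rho\in(\rho_m,1]$, we have $R_\mu(T)>\log^{[\rho]}T$ for infinitely many $T$.*

On the scale $H$, the information from a round of experiments expires after one unit of time. The $m$ rules stagger their experiments, and the message selects the rule whose latest experiments lie furthest in the past. The lower bound says that no other use of the message gives a larger $\rho$.

## 4. Comparison with the Minimax Setting

We now return to the criterion of Zhu & Zheng (2020). In the MAB, let $\bar R(T)=\sup_{\mu\in[0,1]^K}R_\mu(T)$. Their Theorem 5 gives $\bar R(T)=\Omega(T^{\alpha+1/2})$ for every policy. The reason is that gaps of order $N_T^{-1/2}$ cannot be resolved, and this applies equally to randomized policies.

**Theorem 5.** *Consider the MAB with $K$ fixed.*

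- *Some fixed-time policy has $\bar R(T)=O(T^{\alpha+1/2}\sqrt{\log T})$.*
- *If $\gamma\le\alpha+\frac12$, some any-time policy satisfies the same bound.*
- *If $\gamma>\alpha+\frac12$, then*

$$\min_{\text{any-time policies}}\ \limsup_{T\to\infty}\ \frac{\Lambda(T)}{T^\gamma}\,\bar R(T)=\frac{K-1}{\gamma}.$$

For $\gamma>\alpha+\frac12$, no any-time policy can therefore meet the guarantee in their Theorem 6. Their Algorithm 4 discards arms permanently, using thresholds that do not depend on $T$. Under Gaussian noise, it thus loses the best arm with a probability that does not vanish. With thresholds based on $T$, elimination is a valid fixed-time policy, as Lemma 6 shows.

Their pricing theorems are unaffected, and the two minimax gaps have different causes. With a continuum of prices, an experiment can be made as small as desired. The gap there appears under high noise, when information becomes more expensive. In the MAB, an experiment occupies at least one whole period. The minimax gap appears under low noise, when one late period can cost more than the entire fixed-time regret.

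## 5. Conclusion and Future Work

In the growing Gaussian bandits studied here, knowledge of the horizon separates polylogarithmic from polynomial regret. We have determined both rates with their constants, the rates available with finitely many messages, and the regime in which the minimax exponents differ.

The results are asymptotic with $K$ fixed, and the constants attached to $\Lambda$ are approached very slowly. Finite-time bounds would be useful. Other open directions are unknown growth exponents, nonlinear constraints on the means, and the value of a few bits about the horizon when prices range over an interval.

---

# Supplementary Material

## A. Proofs of the Lemmas

**Proof of Lemma 1.** Let $Z_i(s)=\sum_{u\le s:\,i_u=i}\sqrt{n_u}\,z_u$, so that $\|\hat\mu-\mu\|_I^2=\sum_iZ_i^2/(2I_i)$. For each $\lambda\in\mathbb R^K$, the process $\exp\sum_i(\lambda_iZ_i-\lambda_i^2I_i/2)$ is a supermartingale starting at one. Averaging over independent $\lambda_i\sim N(0,1/c_i)$ gives the supermartingale

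$$W_s(c)=\prod_i(1+I_i/c_i)^{-1/2}\exp\frac{Z_i^2}{2(I_i+c_i)}.$$

For $s\le t$, every nonzero $I_i(s)$ lies in $[t^{-1},t^{2\gamma+1}]$. A fixed dyadic grid of $C\log t$ values therefore always contains some $c_i\in[I_i/(2x),I_i/x]$. On the event in the lemma, this choice gives

$$W_s(c)\ge(3x)^{-K/2}e^{x^2/(x+1)}\ge(3x)^{-K/2}e^{x-1}.$$

Apply the maximal inequality for nonnegative supermartingales and take a union bound over the grid. The same argument applies after a restart. ∎

In particular, all $U$-intervals contain their means at all times up to $U$, except with probability $CU^{-\gamma-2}$. Call period $t$ *clean* if the $t$-intervals used in it contain their means. Periods that are not clean contribute $O(\max_i\Delta_i)$ to the regret. In a clean period,

$$\text{a UCB pull of arm }i\text{ implies }\ \Delta_i^2I_i(t-1)\le C\log t,\tag{1}$$

with $C$ independent of $\mu$.

**Proof of Lemma 2.** Since $\log^2x\le x$ for $x\ge e$, induction on the number of factors gives $\Lambda(x)\le x$. The recursion then gives part 1.

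The function $\ell(x)=x\Lambda'(x)/\Lambda(x)$, defined away from the breakpoints, vanishes on $(1,e)$. Beyond $e$ it satisfies $\ell(x)=(1+\ell(\log x))/\log x$. Induction gives $0\le\ell\le1$, and hence $\ell(x)\to0$. Part 2 follows because $x^\gamma/\Lambda(x)$ has derivative $(\gamma-\ell(x))x^{\gamma-1}/\Lambda(x)$.

Part 3 follows from $H(e)=1$ and the substitution $u=\log s$. Finally, parts 3 and 1 give

$$|H(x^p)-H(x)|=|H(p\log x)-H(\log x)|\le\frac{|\log p|}{\Lambda(\min\{1,p\}\log x)}=O\Big(\frac1{\log\log x}\Big).\qquad∎$$

**Proof of Lemma 3.** Call $v\in\mathcal L_*$ *confusing* if $v_j>\Delta_j$ for some $j$. Arm $*$ is then suboptimal under $\mu'=\mu+v$.

We first prove a general statement. Suppose that $R_\mu(T)=o(T^{\gamma+1})$ and $R_{\mu'}(T)\le T^{\gamma+1}e^{-(1-o(1))L}$, for some $L=L(T)\to\infty$. Put $D=\|v\|^2_{I(T)}$. We claim that

$$\mathbb P_\mu\big(D\le(1-\delta)L\big)\to0\quad\text{for every }\delta\in(0,1).\tag{2}$$

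Let $E$ be the event that arm $*$ receives at least half of the total weight $\sum_{t\le T}t^\gamma$. Markov's inequality gives $\mathbb P_\mu(E^c)\to0$ and $\mathbb P_{\mu'}(E)\le e^{-(1-o(1))L}$.

Write $\log(d\mathbb P_\mu/d\mathbb P_{\mu'})=D+Y$. Under $\mathbb P_\mu$ we have $Y=-\sum_t\sqrt{n_t}\,v_{i_t}z_t/\sigma_{i_t}$, so $\mathbb E_\mu e^{\lambda Y-\lambda^2D}=1$. Taking $\lambda=\delta/4$ yields $\mathbb P_\mu(Y>\delta L/2,\ D\le L)\le e^{-\delta^2L/16}$. Therefore

$$\mathbb P_\mu\big(D\le(1-\delta)L\big)\le\mathbb P_\mu(E^c)+e^{-\delta^2L/16}+e^{(1-\delta/2)L}\,\mathbb P_{\mu'}(E)\to0.$$

This proves (2). For a $b$-good policy, it applies to every confusing $v$ with $L=(\gamma+1-b)\log T$.

For part 1, the set $\{\eta\ge0:\eta_*=0,\ f(\eta)\le c\}$ is compact and disjoint from $\mathcal E(\mu)$. Each of its points violates a constraint of $\mathcal E(\mu)$. Rescaling the vector in that constraint gives a confusing $v$ with $\|v\|_\eta<1$. The set is thus covered by finitely many open sets $\{\eta:\|v\|_\eta^2<1-\delta\}$ with $v$ confusing and $\delta>0$. Apply (2) to each, noting that neither $f$ nor these norms depend on $\eta_*$.

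For part 2, let $S\ni *$ be non-determining. Rescaling a nonzero vector of $\mathcal L$ that vanishes on $S$ gives a confusing $v$. If only arms of $S$ are pulled in $(\tau,T]$, then $D\le CN_{\lfloor\tau\rfloor}=O(\sqrt{\log T})$. By (2), this has vanishing probability. There are finitely many such sets $S$. ∎

In the MAB with $\mu\in[0,1)^K$, part 2 can use the vector $v$ that raises one arm outside $S$ to $1$. It then needs the regret assumption only on $[0,1]^K$.

**Proof of Lemma 4.** For small $\delta$, the two vectors have the same best arm, and their gaps agree up to a factor $\lambda=1+C\delta$. Hence $\lambda^2\mathcal E(\mu)\subseteq\mathcal E(\tilde\mu)$ and $f_{\tilde\mu}\le\lambda f_\mu$. Both statements also hold with $\mu$ and $\tilde\mu$ exchanged. Homogeneity gives

$$f_\mu(\eta)\le\lambda f_{\tilde\mu}(\eta)\le\lambda^{2+2q}F(\mu).$$

This bounds $\eta$, and $\lambda^2\eta\in\mathcal E(\mu)$ is within $C\delta$ of $\eta$. The proof for $g$ is the same with $q=1$. ∎

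**Proof of Lemma 5.** Suppose that some $\mu'=\mu+v$ in the confidence set has $\mu'_j>\mu'_*$. By the triangle inequality,

$$\|v\|_I\le\sqrt L+2L^{1/4}.\tag{3}$$

Since $I_*\ge L^2$, this gives $|v_*|\le CL^{-1/2}$. There is $w\in\mathcal L_*$ with $\|w-v\|_\infty\le C|v_*|$: if $v_*\ne0$, subtract $v_*$ times a fixed vector of $\mathcal L$ whose coordinate $*$ equals one.

Since $v_j-v_*>\Delta_j$, we have $\|w\|_\zeta\ge w_j/\Delta_j\ge1-CL^{-1/2}$. Hence $\|v\|_\zeta\ge1-CL^{-1/2}$. Coordinatewise, $I\ge L\big(1+\frac1{2M\log L}\big)\zeta$. Therefore

$$\|v\|_I\ge\sqrt L\,(1+c/\log L)(1-CL^{-1/2}),$$

which contradicts (3) for large $L$. ∎

**Proof of Lemma 6.** Failure of the intervals contributes $O(\max_i\Delta_i)$. If they do not fail, no best arm is discarded. An arm that is active in period $t\ge4\max\{s,K\}$ was pulled at least $t/(4K)$ times in $[t/2,t)$, so its information is at least $ct^\nu$. Its interval does not lie strictly below that of a best arm. Thus, uniformly in $\mu$,

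$$\Delta_{i_t}\le C\sqrt{t^{-\nu}\log U}.$$

For fixed $\mu$, suboptimal pulls therefore stop by period $Cs+C(\log U)^{1/\nu}$. This gives the first bound. Multiplying the display by $t^\gamma$ and summing gives the second, because $\gamma-\nu/2=\alpha-\frac12$. ∎

## B. Proof of Theorem 1

**Fixed-time bound.** We claim that, for each $\delta>0$ and on every sample path,

$$\sum_{t\le T}t^\gamma\Delta_{i_t}\ge(1-\delta)f_\mu(I(T))-C_\delta.\tag{4}$$

If $\alpha<\gamma/2$, then $t^\gamma=n_t^q$, and (4) follows from the subadditivity of $x^q$.

If $\alpha\ge\gamma/2$, the ratio $t^\gamma/n_t$ is nondecreasing. Any set of periods with total information at least $N_s$ therefore has total weight at least

$$\sum_{t\le s}t^\gamma\sim\frac{(\nu N_s)^q}{\gamma+1}.\tag{5}$$

Since $N_{s+1}/N_s\to1$, a set with information $y$ has weight at least $(1-\delta)(\nu y)^q/(\gamma+1)-C_\delta$. Apply this to $\{t\le T:\Delta_{i_t}>x\}$ and integrate over $0\le x\le\max_i\Delta_i$. This proves (4).

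Now use the homogeneity of $f_\mu$ and Lemma 3(1) with $b=0$.

**Any-time bounds.** Extend $R_\mu$ to real arguments as a step function. For an any-time policy, summation by parts gives

$$\sum_{s<t\le T}\min\{1,n_t\}\,\mathbb E_\mu\Delta_{i_t}\le\frac{R_\mu(T)}{T^\beta}+\beta\int_s^T\frac{R_\mu(x)}{x^{\beta+1}}\,dx.\tag{6}$$

Suppose that the policy is consistent. Apply (2) to any confusing $v$, with $L=\log\big(T^{\gamma+1}/(1+R_{\mu+v}(T))\big)$. The information on suboptimal arms tends to infinity in probability, and hence almost surely by monotonicity. The left side of (6) with $s=1$ thus diverges. The right side would stay bounded if $R_\mu(T)<T^\beta/\log^2T$ eventually. This proves the first claim.

Now let the policy be $\beta$-good.

If $\alpha<\gamma$, suppose that $R_\mu(x)\le cx^\gamma/(\gamma\Lambda(x))$ eventually. Take $s=\tau$ in (6). By Lemma 3(2) and Lemma 2,

$$B(\mu)-o(1)\le o(1)+c\,\big(H(T)-H(\tau)\big)=c+o(1).$$

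Hence $c\ge B(\mu)$.

If $\alpha\ge\gamma$, suppose that $R_\mu(x)\le cx^\beta$ eventually. Here $n_t\le1$ and $\gamma+1-\beta=\nu$. Lemma 3(1) for $g_\mu$, together with (6) for $s=1$, gives

$$(G(\mu)-o(1))\,\nu\log T\le O(1)+c\beta\log T.$$

Hence $c\ge\nu G(\mu)/\beta$. ∎

## C. Proof of Theorem 2

### C.1. The case $\alpha<\gamma$

We first show that, for every $p>0$,

$$\log s_{k+1}\le s_k^p\quad\text{for all large }k,\text{ uniformly in }\xi.\tag{7}$$

Put $h=H(s_k)$ and $h'=H(s_{k+1})$. The identity $h'+\sqrt{h'}=h+\sqrt h+1$ gives $h'-h=1-(1+\sqrt h+\sqrt{h'})^{-1}$. For large $k$, therefore,

$$H(\log s_{k+1})=h'-1\le h-\frac1{3\sqrt h}.$$

By Lemma 2, $h\le1+\log\log s_k$ and $H(s_k^p)\ge h-O(1/\log\log s_k)$. Comparing these bounds proves (7).

Fix any $\mu\in\mathcal L$ and condition on $\xi$. Each audit uses one of finitely many determining sets. Given the past, the coordinates of the estimation error after audit $k$ are thus sub-Gaussian with variance proxy $Cs_k^{-2(\gamma-\alpha)}$. By (7), the total expected regret outside the audits is at most

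$$C+C\sum_ks_{k+1}^{\gamma+1}\exp\big(-cs_k^{2(\gamma-\alpha)}\big)=O(1).$$

The true gaps of the set chosen in audit $k$ sum to at most $B(\mu)$ plus $4K$ times the sup-norm error of the preceding estimate. The expected cost of that audit is therefore at most $(B(\mu)+o(1))s_k^\gamma$, uniformly in $\xi$.

Beyond $\tilde H^{-1}(k_0)$, the random points $s_k$ have intensity $\tilde H'(s)=(1+o(1))/(s\Lambda(s))$. Averaging over $\xi$ gives

$$R_\mu(T)\le O(1)+\int_1^T\frac{(B(\mu)+o(1))\,s^{\gamma-1}}{\Lambda(s)}\,ds=(B(\mu)+o(1))\frac{T^\gamma}{\gamma\Lambda(T)}.$$

This bound also holds when there are several best arms, so the policy is $\beta$-good.

### C.2. The case $\alpha\ge\gamma$

Here $n_t\le1$, $t^\gamma=t^\beta n_t$ and $\gamma-\nu=\beta-1$.

**Step 1: a bound for every instance.** We consider the three kinds of pulls.

- A suboptimal arm is certified in period $t$ only if $\mu$ lies outside the confidence set. By Lemma 1, this has probability $o(t^{-\nu})$. Certified pulls therefore cost $o(T^\beta)$ in total.
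- Scheduled pulls in period $t$ have expected cost

$$\nu t^{\beta-1}\,\mathbb E\sum_i\Delta_i\eta_{i,t}=O(t^{\beta-1}\log\log t).\tag{8}$$

- By (1), clean UCB pulls of suboptimal arms up to time $t$ carry information at most $C\log t$. On every sample path, they cost at most $Ct^\beta\log t$ during $(t/2,t]$.

Summing gives $R_\mu(T)=O(T^\beta\log T)$, so the policy is $\beta$-good.

**Step 2: a likely event.** Let $\mu$ have a unique best arm. Fix a large $t$, and write $L=L_t$ and $\varepsilon=\varepsilon_t$. Let $\mathcal G_t$ be the event that

- (a) $\|\hat\mu(s)-\mu\|^2_{I(s)}\le\sqrt L$ for all $s\le t$;
- (b) $I_i(s)\ge\sum_{t_0<u\le s}\nu\eta_{i,u}/u-L^{3/4}$ for all $i$ and all $s\le t$;
- (c) $I_*(\lfloor t/2\rfloor)\ge L^2$.

We claim that $\mathbb P(\mathcal G_t^c)=O(L^{-2})$. Lemma 1 handles (a).

For (b), the sum is the compensator of the information from scheduled pulls of arm $i$. The associated martingale has increments bounded by one and predictable variation at most $V=CL\log L$. Freedman's (1975) inequality bounds the probability of a one-sided deviation $x$ at any time by $\exp(-x^2/(2V+2x/3))$. For $x=L^{3/4}$, this is at most $\exp(-c\sqrt L/\log L)$.

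If (c) fails, the realized regret during $(t/4,t/2]$ is at least $ct^{\beta+\nu}$. By Step 1 and Markov's inequality, this has probability $O(t^{-\nu}\log t)$.

**Step 3: no UCB pulls in $(t/2,t]$ on $\mathcal G_t$.** Let $u_0=\lceil t^{\varepsilon^2}\rceil$, which tends to infinity with $t$. Since $\eta_{i,u}\ge\varepsilon$ for $t_0<u\le t$, condition (b) gives $I_i(s)\ge\varepsilon^3L/2$ for $u_0\le s\le t$. Condition (a) then gives $\|\hat\mu(s)-\mu\|_\infty\le\varepsilon^2$ on this range.

Apply Lemma 4 for $u_0<u\le t$. The cap $1/\varepsilon_u$ is inactive, and there are uniformly bounded $\zeta_u\in\mathcal E(\mu)$ with

$$\eta_{i,u}\ge\zeta_{i,u}+\varepsilon-C\varepsilon^2.$$

The weights $\nu/u$ over $u_0<u\le\lfloor t/2\rfloor$ sum to $L(1-O(\varepsilon^2))$. Let $\zeta$ be the corresponding weighted average of the $\zeta_u$. By convexity, $\zeta\in\mathcal E(\mu)$. Condition (b) yields

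$$I_i(\lfloor t/2\rfloor)\ge L\zeta_i+\varepsilon L/2.$$

By (a), (c) and Lemma 5, arm $*$ is certified in every period of $(t/2,t]$. No UCB pull occurs there.

**Step 4: summation.** Clean UCB pulls in $(t/2,t]$ now have expected cost $O(t^\beta L^{-2}\log t)=o(t^\beta)$. Summing over dyadic blocks gives $o(T^\beta)$.

On $\mathcal G_t$, Lemma 4 gives $\sum_i\Delta_i\eta_{i,t}\le G(\mu)+C\varepsilon$. Outside $\mathcal G_t$, the same sum is $O(\log L)$. Its expectation is thus at most $G(\mu)+o(1)$. Summing (8) proves

$$R_\mu(T)\le(1+o(1))\frac{\nu G(\mu)}{\beta}T^\beta.\qquad∎$$

## D. Proof of Theorem 3

By Lemma 1, the probability of certifying a suboptimal arm at time $t_2$ is $o(e^{-L})=o(T^{-\gamma-1})$. Wrong commitments therefore cost $o(1)$.

The time $t_2$ is polynomial in $L$. By Lemma 6, all other regret has conditional expectation at most $L^C$, given the first $t_2$ periods. This holds for every $\mu\in\mathcal L$, so the policy is $0$-good.

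Now let $\mu$ have a unique best arm. Consider the event

$$\|\tilde\mu-\mu\|_\infty\le\varepsilon^2,\qquad\|\hat\mu(t_2)-\mu\|^2_{I(t_2)}\le\sqrt L.$$

The first stage gives every arm information at least $L^c$. A sub-Gaussian tail bound and Lemma 1 show that the event fails with probability at most $\exp(-L^{c})$. Its complement thus contributes $o(1)$ to the regret.

On the event, $k=*$, and $\eta^+$ is bounded by Lemma 4. The first stage costs $O(L^{1/4})=o(L^q)$. We next bound the cost of the second stage.

If $\alpha<\gamma/2$, arm $i\ne *$ is pulled in period $(L\eta_i^+)^{1/(2\gamma-2\alpha)}+O(1)$. This period lies in $(t_1,t_2)$ because $\varepsilon\le\eta_i^+\le C$. The total cost is $L^q(f_\mu(\eta^+)+o(1))$.

If $\alpha\ge\gamma/2$, write $\tilde\Delta_i$ for the gaps of $\tilde\mu$. For $x\ge0$, the arms with $\tilde\Delta_i>x$ occupy an initial segment of the second stage, ending at some period $s_x$. We have $N_{t_1}=o(L)$ and $\max_{t\le s}n_t=o(N_s)$. Each arm overshoots its target by at most one pull. Consequently, uniformly in $x$,

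$$N_{s_x}\le L\sum_{i:\tilde\Delta_i>x}\eta_i^++o(L).$$

Apply (5), integrate over $x$, and use $\Delta_i\le(1+o(1))\tilde\Delta_i$. The total cost is at most $L^q(f_{\tilde\mu}(\eta^+)+o(1))$.

In both cases, Lemma 4 and continuity bound the cost by $L^q(F(\mu)+o(1))$. The plan is completed before $t_2$, and $I_*(t_2)\ge L^2$.

Lemma 4 also supplies a bounded $\zeta\in\mathcal E(\mu)$ with $\eta_i^+\ge\zeta_i+\varepsilon-C\varepsilon^2$. By Lemma 5, arm $*$ is certified, and no further regret is incurred. Theorem 1 gives the matching lower bound. ∎

## E. Proof of Theorem 4

**Upper bound.** Let $u_k=H^{-1}(1+k/m)$ for $k\ge0$, so that $\log u_{k+m}=u_k$. For $j\in\{0,\dots,m-1\}$, rule $j$ plays arbitrarily before $u_j$. It then runs $\mathrm{SE}(u_k,u_{k+m})$ on each interval $[u_k,u_{k+m})$ with $k\equiv j\pmod m$.

For $T\in[u_{k+m-1},u_{k+m})$, select rule $k\bmod m$. Then $u_k\le\log^{[\rho_m]}T$. The regret before $u_k$ is at most $Cu_k^{\gamma+1}$. Lemma 6 gives

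$$R_\mu(T)\le Cu_k^{\gamma+1}+Cu_k^{(\gamma+1)/\nu},$$

and, uniformly over $\|\mu\|_\infty\le1$,

$$R_\mu(T)\le Cu_k^{\gamma+1}+C\sqrt{u_k}\,T^{\alpha+1/2}.$$

The claims follow from Lemma 2(4), which implies

$$\log^{[\rho]}T=\big(\log^{[\rho']}T\big)^{o(1)}\quad\text{whenever }0\le\rho'<\rho\le1.\tag{9}$$

**Lower bound.** Suppose that $R_\mu(T)\le\log^{[\rho]}T$ for all large $T$. Fix $\rho'\in(\rho_m,\rho)$ and put $\delta=(\rho'-\rho_m)/2$.

For rule $j$, let $Q_j$ be the measure that places mass $t^{\gamma-\beta}\,\mathbb P^j_\mu(i_t\ne *)$ at the point $H(t)$, for each $t$. Write $h=H(T)$. By (9),

$$Q_{j(T)}\big((h-\rho',h]\big)\le C\,R_\mu(T)\big(\log^{[\rho']}T\big)^{-\beta}\to0.\tag{10}$$

By Lemma 3(1), the suboptimal arms receive information at least $c\log T$ with probability tending to one. Only $O(\sqrt{\log T})$ of it can arrive by time $\tau$. On that event, for large $T$,

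$$\sum_{\tau<t\le T}\min\{1,n_t\}\mathbb 1\{i_t\ne *\}\ge1.$$

Since $H(T)-H(\tau)\to1$, it follows that

$$Q_{j(T)}\big((h-1-\delta,h]\big)\ge1-o(1).\tag{11}$$

Choose a multiple $M$ of $m$ so large that $d=M\rho_m+1$ satisfies $d/M<\rho'$. Let $T_k=\lceil H^{-1}(k/M)\rceil$, so that $H(T_k)=k/M+o(1)$. Give the integer $k$ the color $j(T_k)$. A *chain* is an increasing sequence of integers of one color whose consecutive differences are at most $d$. Its *span* is its last element minus its first.

Suppose that chains of span at least $M/m$ start arbitrarily late. By truncation, we may assume that their spans are at most $M$. The windows in (10) for consecutive members of such a chain overlap. Their union is an interval of length at least

$$\frac1m+\rho'-o(1)>1+\delta.$$

Hence at most $M+1$ windows of vanishing mass cover the window in (11) for the last member. This is a contradiction.

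Every sufficiently late maximal chain therefore has at most $M/m$ members. It is followed by at least $d$ integers of other colors. Each color thus has upper density at most

$$\frac{M/m}{M/m+d}=\frac{M/m}{M+1}<\frac1m.$$

The $m$ colors cannot then cover all integers, which completes the proof. ∎

## F. Proof of Theorem 5

The constants in the upper bounds below are uniform over $[0,1]^K$. The fixed-time bound is Lemma 6 applied to $\mathrm{SE}(1,T)$.

**Any-time upper bounds.** Pull each arm once, and make UCB pulls thereafter. If $\gamma>\alpha+\frac12$, interrupt these at the dates $\lceil s_k\rceil$ of Algorithm 1 to pull every arm once. By the intensity calculation in Section C.1, these audits have expected cost at most

$$(K-1+o(1))\frac{T^\gamma}{\gamma\Lambda(T)}.$$

Consider the clean UCB pulls of arm $i$ in a dyadic block $(u,2u]$. Let $J_i$ be the information of all these pulls except the last. By (1) at the last pull, $\Delta_i^2J_i\le C\log(2u)$. Also $J_i\le Cu^\nu$. These earlier pulls therefore cost at most

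$$Cu^{2\alpha-\gamma}\Delta_iJ_i\le Cu^{2\alpha-\gamma}\sqrt{J_i\log(2u)}\le Cu^{\alpha+1/2}\sqrt{\log(2u)}.$$

Their total over all arms and blocks is $O(T^{\alpha+1/2}\sqrt{\log T})$.

The last pull in the block costs at most $Cu^\gamma\Delta_i$. If $\gamma\le\alpha+\frac12$, these costs sum to $O(T^{\alpha+1/2})$, which proves the second claim.

If $\gamma>\alpha+\frac12$, consider a large period $t$ outside the audits. The preceding audit $k$ satisfies $t<s_{k+1}$. By (7),

$$I_i(t-1)\ge s_k^{2(\gamma-\alpha)}\ge\log^7t.$$

By (1), a clean UCB pull then has $\Delta_i\le C/\log^3t$. The last pulls of all blocks thus cost $O(T^\gamma/\log^3T)$. This term and $T^{\alpha+1/2}\sqrt{\log T}$ are both $o(T^\gamma/\Lambda(T))$, so the audits determine the leading constant.

**Any-time lower bound.** We may assume that $\bar R(T)=O(T^\gamma)$, since otherwise the limit superior is infinite. For $\delta\in(0,1)$, take $\mu=(1-\delta,0,\dots,0)$. By the remark after the proof of Lemma 3, part 2 of that lemma applies. The argument of Section B for $\alpha<\gamma$ then gives

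$$\limsup_T\frac{\Lambda(T)}{T^\gamma}\bar R(T)\ge\frac{B(\mu)}\gamma=\frac{(K-1)(1-\delta)}\gamma.$$

Letting $\delta\to0$ completes the proof. ∎
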